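# Optimal rates for magic-state dilution and for the distillation of weak magic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thauma and the relative entropy of magic bound the rate of magic-state distillation from above, but they supply no protocols. We give stabilizer protocols and matching converses for two tasks, on qudits of any prime dimension. Both tasks are governed by the *measurement entropy* $\mathcal E$, the least outcome entropy of a measurement in a stabilizer basis. First, the cost of preparing any state, counted as the logarithm of the size of the $W$ state consumed, equals the regularization $\mathcal E^\infty$ of its convex roof. Second, consider a pure state on a fixed number of qudits with stabilizer infidelity $\varepsilon\to0$, possibly mixed with noise of weight $O(\varepsilon)$. Its optimal distillation rate to any fixed pure magic state $\phi$ is $(1+o(1))\,\varepsilon\log(1/\varepsilon)/\mathcal E^\infty(\phi)$, with vanishing error on the whole output. We prove that $\mathcal E$ is additive on pure single-qubit and single-qutrit states, so the constant is explicit for such targets. Finally, for pure states on a fixed number of qutrits, the thauma bound on distilling $H_+$ or $T$ states is tight up to a constant factor. Near stabilizer states we determine this factor.

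---

***Introduction.***—Magic-state distillation turns imperfect non-stabilizer states into the accurate ones that fault-tolerant computation consumes [1]. Its basic figure of merit is the number of outputs per input that stabilizer operations can deliver with vanishing error. For pure entangled states, the corresponding question is answered by the entropy of entanglement [2], and the cost of any bipartite state is its regularized entanglement of formation [3]. Comparable formulas for stabilizer operations have been missing.

Upper bounds on the rate come from mana and the relative entropy of magic [4], and from the thauma measures of Wang, Wilde, and Su [5]. Positive rates became available with constant-overhead distillation [6–8], and Ref. [6] asks for the optimal value. Even the order of magnitude has been unsettled for pure states. For a qubit with stabilizer infidelity $\varepsilon$, Rizzo and Leone [9] extract CCZ states at rate $\Omega(\varepsilon)$, exactly and without knowing the input. Their upper bound for general protocols is $O(\varepsilon\log(1/\varepsilon))$.

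Here we show that, for known inputs and vanishing error, the logarithm is attainable, and we find the optimal constant. The relevant quantity is the basis-minimized measurement entropy of Niroula *et al.* [10]. We prove that it is additive for single qubits and qutrits, and that its regularization is the cost of every state in units of $W$ states. We then show that weakly magic states are, to leading order, a lossless source of this entropy. Last, we use these results to measure how close the thauma bound comes to the true rate.

***Stabilizer operations and rates.***—We work with qudits of prime dimension $d$, including $d=2$. Logarithms are binary unless indicated, and $h$ is the binary entropy. Stabilizer operations (SO) consist of Clifford unitaries, preparation and measurement in the computational basis, discarding, and classical control. We place no limit on stabilizer ancillas or classical computation. A *stabilizer basis* is the image of the computational basis under a Clifford unitary. The *stabilizer infidelity* of a pure state $\psi$ is $\varepsilon=1-\max_s|\langle s|\psi\rangle|^2$, where $s$ ranges over pure stabilizer states.

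Let $\phi$ be a pure non-stabilizer state. The distillable magic $\mathcal M_\phi(\rho)$ is the supremum of all $R$ for which there are $\Lambda_n\in\mathrm{SO}$ with
$$\big\|\Lambda_n(\rho^{\otimes n})-\phi^{\otimes\lfloor Rn\rfloor}\big\|_1\to0 .$$
This is the quantity bounded in Ref. [5]. For qutrits, that work proves
$$\mathcal M_\phi(\rho)\le \theta(\rho)/\theta_{\min}(\phi),\qquad \phi\in\{H_+,T_3\}.\tag{1}$$
The thauma $\theta(\rho)$ is the minimum of $D(\rho\|\sigma)$ over $\sigma\ge0$ whose Wigner function has $\ell_1$ norm at most one. The target $H_+$ is the $+1$ eigenstate of the qutrit Hadamard gate, and $|T_3\rangle\propto e^{2\pi i/9}|0\rangle+|1\rangle+e^{-2\pi i/9}|2\rangle$. The denominators are $\log(3-\sqrt3)$ and $\log(1+2\sin(\pi/18))$, respectively.

***Measurement entropy.***—For a pure state, define [10]
$$\mathcal E(\psi):=\min_{U\ \text{Clifford}}H\big(\{|\langle x|U|\psi\rangle|^2\}_x\big).$$
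For a mixed state, let $\mathcal E(\rho)$ be the infimum of $\sum_ip_i\mathcal E(\psi_i)$ over decompositions $\rho=\sum_ip_i\psi_i$. This function is convex and subadditive, so
$$\mathcal E^\infty(\rho):=\lim_{m\to\infty}\tfrac1m\mathcal E(\rho^{\otimes m})=\inf_m\tfrac1m\mathcal E(\rho^{\otimes m})$$
exists. It is positive for every pure non-stabilizer state (Appendix B). For the usual single-qudit targets the regularization is unnecessary.

**Proposition 1.** *Let $d\in\{2,3\}$. For every pure single-qudit state $\psi$ and every pure state $\chi$,*
$$\mathcal E(\psi\otimes\chi)=\mathcal E(\psi)+\mathcal E(\chi).$$
*In particular, $\mathcal E^\infty(\psi)=\mathcal E(\psi)$ is the smallest of $d+1$ Shannon entropies.*

The table lists the values for the qubit state $|T_2\rangle\propto|0\rangle+e^{i\pi/4}|1\rangle$ and for the four qutrit states studied in Ref. [5].

| State | Optimal outcome distribution | $\mathcal E^\infty$ |
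|---|---|---|
| $T_2$ | $\cos^2(\pi/8),\ \sin^2(\pi/8)$ | $0.601$ |
| Strange $\mathbb S$, Norrell $\mathbb N$ | $1/2,\ 1/2,\ 0$ | $1$ |
| $H_+$ | $(3+\sqrt3)/6,\ (3-\sqrt3)/12,\ (3-\sqrt3)/12$ | $0.955$ |
| $T_3$ | $(1+2\cos(2\pi j/9))^2/9,\ \ j=1,4,7$ | $1.119$ |

There is also a closed formula for noisy qubit $T$ states, valid up to the boundary of the stabilizer octahedron.

**Proposition 2.** *Let $\rho_r$ be the qubit state with Bloch vector $(r,r,0)/\sqrt2$, where $1/\sqrt2\le r\le1$. Then*
$$\mathcal E^\infty(\rho_r)=\mathcal E(\rho_r)=h\!\left(\frac12+\frac{r+\sqrt{1-r^2}}{2\sqrt2}\right).$$

Appendix B proves both propositions.

***$W$ states as a unit of magic.***—Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb F_d^N$, and set $|W_N\rangle:=N^{-1/2}\sum_j|e_j\rangle$. Every function of $j$ is a linear function of $e_j$. Stabilizer operations can therefore process this unary encoding in ways that would otherwise require magic.

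**Lemma 3.** *The following maps are implemented exactly and deterministically by stabilizer operations, also on registers entangled with others.*

*(a) $|e_j\rangle\mapsto|x_j\rangle$, for any distinct strings $x_1,\dots,x_N$.*

*(b) $|y\rangle\mapsto|f(y)\rangle$, for any injective $f$ defined on a subset of $\mathbb F_d^K$, consuming one copy of $W_{d^K}$.*

The mechanism is known. It combines measurement-based uncomputation [11,12] with the resource-state QRAM of Cesa, Bernien, and Pichler [13]. Appendix C gives a short proof of the form needed here.

Define the *$W$-cost* $C_W(\rho)$ as the infimum of all $R$ with the following property: for large $m$, stabilizer operations map one state $W_{d^K}$ with $K\log d\le Rm$ to a state whose trace distance from $\rho^{\otimes m}$ tends to zero. Thus $W_N$ counts as $\log N$ bits of magic, just as a maximally entangled state of rank $N$ counts as $\log N$ ebits.

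**Theorem 4.** *For every state $\rho$ on finitely many qudits, $C_W(\rho)=\mathcal E^\infty(\rho)$.*

This is an analogue for stabilizer operations of the cost formulas for entanglement [3] and coherence [14]. Composing a preparation with a distillation protocol gives a new converse.

**Corollary 5.** *For every state $\rho$ and every pure non-stabilizer state $\phi$,*
$$\mathcal M_\phi(\rho)\le\mathcal E^\infty(\rho)/\mathcal E^\infty(\phi).$$

For example, $\mathcal M_{T_3}(\mathbb S)\le0.894$, whereas (1) gives $1.714$. Likewise $\mathcal M_{\mathbb N}(\mathbb S)\le1$, which is below the thauma ratio $\log(5/3)/\log(3/2)$. This last bound concerns SO, and not the larger class of operations for which Ref. [5] asks about that ratio.

The corollary can hold with equality. The Norrell state is Clifford equivalent to $(|0\rangle+|1\rangle)/\sqrt2$, so Lemma 3(a) converts the qutrit state $W_{2^t}$ into $\mathbb N^{\otimes t}$. Hence $\mathcal M_{\mathbb N}(W_{2^t})=t$.

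***Optimal distillation of weak magic.***—Our main result is that Corollary 5 is tight to leading order near every pure stabilizer state.

**Theorem 6.** *Fix a prime $d$, an integer $k$, and a pure non-stabilizer target $\phi$. Consider a family of $k$-qudit states*
$$\rho=(1-p)\,\psi+p\,\sigma ,$$
*where $\psi$ is pure with stabilizer infidelity $\varepsilon\to0$. Assume either that $p=O(\varepsilon)$ and $\sigma$ is arbitrary, or that $p\le\varepsilon^{1-o(1)}$ and $\sigma$ is a mixture of stabilizer states. Then*
$$\mathcal M_\phi(\rho)=(1+o(1))\,\frac{\varepsilon\log(1/\varepsilon)}{\mathcal E^\infty(\phi)} .$$

The output error is sent to zero first, at fixed $\rho$, and only then is $\varepsilon$ made small. For a qubit input and target $T_2$, the rate is asymptotic to $1.66\,\varepsilon\log(1/\varepsilon)$. Depolarizing noise as large as $\varepsilon$ does not change this leading term.

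The logarithm has a simple origin. Take $|0\rangle$ to be the nearest stabilizer state. A parity measurement on somewhat fewer than $1/\varepsilon$ copies occasionally heralds a single excitation without revealing its position. The result is close to $W_N$ with $\log N\approx\log(1/\varepsilon)$, and Theorem 4 converts it into many targets at once.

These targets retain a small error. Removing it with a standard distillation round would lose a constant factor. We instead locate the faulty outputs by Grover search. By Lemma 3, one query to a group of $B$ outputs needs only $O(1)$ copies of $W_{dB}$. Clean copies of that state can be made at a cost polylogarithmic in $B$, using algebraic geometry codes. The cost of searching is then $\operatorname{polylog}(B)/\sqrt B$ per output, which is negligible for large $B$. Arranging the groups along an expander removes all errors. Appendix D contains the proof.

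***Tightness of the thauma bound.***—Theorem 6 fixes the order of the distillable magic of every pure state in a given dimension.

**Theorem 7.** *Fix $d$, $k$, and a pure non-stabilizer target $\phi$. There is $c>0$ such that every pure $k$-qudit state $\psi$ satisfies*
$$c\,\mathcal E(\psi)\le\mathcal M_\phi(\psi)\le\mathcal E(\psi)/\mathcal E^\infty(\phi).$$
*For $d=3$ and $\phi\in\{H_+,T_3\}$, the thauma bound (1) is within a factor depending only on $k$ of $\mathcal M_\phi(\psi)$, for every pure $\psi$. As $\varepsilon\to0$, the ratio of the bound to the true rate tends to $\mathcal E(\phi)/\theta_{\min}(\phi)$. This limit is approximately $2.79$ for $H_+$ and $2.60$ for $T_3$.*

The proof is in Appendix E.

***Conclusions.***—Measurement entropy is the exact cost of magic when $W$ states serve as the unit. It also determines, to leading order, how much can be distilled from weakly magic states. Both statements concern stabilizer operations themselves and require no enlarged class of free operations.

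The results have limits. The state $W_N$ occupies $N$ qudits, so the $W$-cost is not a $T$-count, although Corollary 5 turns it into a lower bound on one. The protocols are asymptotic, and we have not optimized the $o(1)$ term. The constant in Theorem 7 may depend on $k$. It remains open to find the exact rate for slightly noisy $T$ states, which are far from the weak regime, and to evaluate $\mathcal E^\infty$ for multi-qudit targets such as CCZ.

---

# Supplemental Material

## Appendix A: Conventions and tools

Write $\omega=e^{2\pi i/d}$. We use two families of Clifford gates repeatedly. One adds an affine function of some qudit labels to another qudit. The other applies the phase $\omega^{g(x)}$, where $g$ is a polynomial over $\mathbb F_d$ of degree at most two. The Toffoli gate is $|x,y,z\rangle\mapsto|x,y,z+xy\rangle$. Implicit constants may depend on $d$.

We rely on the following published facts.

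**(F1)** On any fixed number $u\ge3$ of qudits, Clifford and Toffoli gates generate a dense subgroup of the projective unitary group [15]. By the Solovay–Kitaev theorem [16], any gate on these qudits is approximated within $\delta$ using $\operatorname{polylog}(1/\delta)$ Toffoli gates.

**(F2)** If two distributions of a pair $(X,I)$ are $\delta$-close in total variation and $X$ takes $D$ values, their conditional entropies $H(X|I)$ differ by at most $2\delta\log D+2$ [17].

**(F3)** For every square prime power $q$, there is a sequence of function fields over $\mathbb F_q$ with at least $(\sqrt q-1-o(1))g$ rational places, where the genera $g$ tend to infinity with bounded consecutive ratios [18].

**(F4)** Amplitude amplification with $j$ iterations turns success probability $\sin^2\vartheta$ into $\sin^2((2j+1)\vartheta)$ [19].

**(F5)** For each $B>8$ there is $\alpha>0$ with the following property. For every large multiple $m$ of $B$, some simple bipartite graph with $m$ left vertices, left degree $8$, and right degree $B$ gives every left set $S$ with $|S|\le\alpha m$ at least $6|S|$ neighbors [20].

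The next lemma is Hamming-weight phasing [11], stated for a general gate.

**Lemma 8.** *Fix $u$. Any unitary on $u$ qudits can be applied to $m$ disjoint registers, with total error $\delta$, using $O(m)+\operatorname{polylog}(m/\delta)$ Toffoli gates. The constants do not depend on the unitary.*

**Proof.** The projectors $\Pi$ onto eigenspaces of Pauli operators span the Hermitian matrices. Products of boundedly many gates $e^{i\alpha\Pi}$ therefore cover a neighborhood of the identity. By compactness, products of bounded length cover the unitary group.

To apply $e^{i\alpha\Pi}$ to all registers, compute the eigenvalue of $\Pi$ for each of them. Add these bits into a counter with $O(\log m)$ digits, using $O(m)$ Toffoli gates. Apply the appropriate phase to each digit using (F1), and uncompute. ∎

## Appendix B: Properties of the measurement entropy

**Positivity.** Let $\phi$ be pure in dimension $D$, and let $s$ be a stabilizer state with stabilizer group $L$. Hölder's inequality gives a bound of the kind used in Ref. [21]:
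$$|\langle s|\phi\rangle|^2\le\frac1D\sum_{P\in L}|\langle P\rangle_\phi|\le\Big(\frac1D\sum_{P}|\langle P\rangle_\phi|^4\Big)^{1/4}.$$
The last sum runs over all Pauli operators modulo phase. The right side is multiplicative under tensor products. It is less than one for non-stabilizer $\phi$, because $\sum_P|\langle P\rangle_\phi|^2=D$ and fewer than $D$ terms equal one. Shannon entropy dominates min-entropy, so $\mathcal E^\infty(\phi)>0$.

**Proof of Proposition 1.** We use natural logarithms in this proof. For a distribution $p$, let $\kappa(p)=\sum_ip_i^2$.

*Step 1: two scalar inequalities.* We claim that there are $\beta$ and $\Gamma$ such that, for all distributions $p$ on $d$ points and all pure single-qudit states $\psi$,
$$H(p)+\beta\kappa(p)\le\Gamma,\qquad \mathcal E(\psi)\le\ln(d\beta)+1-\Gamma.\tag{B1}$$

Choose a Pauli operator $P_b$ for each of the $d+1$ stabilizer bases, and put $m_b=|\langle P_b\rangle_\psi|^2$. For $d\in\{2,3\}$, purity gives $\sum_bm_b=1$. The outcome distribution in basis $b$ has $\kappa=(1+(d-1)m_b)/d$.

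For $d=2$, the distribution $(1\pm x)/2$ has $H\le\ln2-x^2/2-x^4/12$ and $\kappa=(1+x^2)/2$. The first inequality therefore holds with $\beta=5/4$ and $\Gamma=\ln2+43/64$. Some $m_b$ is at least $1/3$, so
$$\mathcal E(\psi)\le\ln2-\tfrac16<0.53<\ln(5/2)+1-\Gamma .$$

For $d=3$, a maximizer of $H+\beta\kappa$ lies in the interior of the simplex. Stationarity makes $2\beta p_i-\ln p_i$ independent of $i$. The coordinates thus take at most two values, on opposite sides of $1/(2\beta)$. If two coordinates exceeded $1/(2\beta)$, the second derivative along their difference would be positive. The maximizer is therefore $(1-2z,z,z)$ with $0<z\le1/3$.

Call the objective on this curve $F(z)$. Then
$$F'(z)=2\ln\frac{1-2z}{z}-4\beta(1-3z).$$
Since $F'''$ vanishes only at $z=1/4$, the function $F'$ has at most three zeros in $(0,1/2)$, counted with multiplicity.

- For $\beta=2\ln2$, the zeros are $1/6$, $1/4$, and $1/3$. The maximum is $F(1/6)=F(1/3)=\ln3+\frac23\ln2$. Some $m_b$ is at least $1/4$, and that basis has $\kappa\ge1/2$. Hence $\mathcal E(\psi)\le\ln3-\frac13\ln2<0.868$.
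- For $\beta=3/2$, there is a double zero at $1/3$, where $F<1.6$, and a simple zero in $(0.09,0.1)$. On that interval $|F'|<0.05$, and $F(0.1)<1.6291$. So we may take $\Gamma=1.63$.

Since $\ln(9/2)+1-1.63>0.874$, both inequalities in (B1) hold for $d=3$ with $\beta=3/2$.

*Step 2: Bell measurements.* Measure $\psi\otimes\chi'$ in the Bell basis, where $\chi'$ is any pure single-qudit state. The measured group consists of the powers of $P_b\otimes P_b'$, for $b=1,\dots,d+1$. Let $H_b$ and $\kappa_b$ refer to the measurement of $P_b'$ on $\chi'$. Parseval's identity gives
$$\kappa_{\rm Bell}=\frac1{d^2}\Big(1+(d-1)\sum_bm_b|\langle P_b'\rangle_{\chi'}|^2\Big)=\frac1d\sum_bm_b\kappa_b .$$
Use $H\ge-\ln\kappa$, then $-\ln x\ge\ln\beta+1-\beta x$, and then (B1). This yields
$$H_{\rm Bell}\ge\ln(d\beta)+1-\beta\sum_bm_b\kappa_b\ge\mathcal E(\psi)+\sum_bm_bH_b.\tag{B2}$$
The weights $m_b$ do not depend on $\chi'$.

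*Step 3: general bases.* Let $L$ be the group of Pauli operators defining a stabilizer basis for $\psi\otimes\chi$. If $L$ contains a nontrivial operator acting only on $\psi$, the basis is a product basis. Its entropy is then at least $\mathcal E(\psi)+\mathcal E(\chi)$.

Otherwise, the restriction of $L$ to the first qudit is its whole Pauli group. After a Clifford unitary on $\chi$, the measurement consists of a Bell measurement on $\psi$ and one qudit of $\chi$, together with $Z$ measurements on the remaining qudits. Condition on the $Z$ outcomes and apply (B2). By the chain rule, the total entropy is at least
$$\mathcal E(\psi)+\sum_bm_b\,H\big(\chi\text{ measured in }P_b',Z,\dots,Z\big)\ge\mathcal E(\psi)+\mathcal E(\chi).$$
The reverse inequality is subadditivity. ∎

The table in the main text follows by evaluating the $d+1$ bases.

**Proof of Proposition 2.** Let $g(x)=h\big((1+\sqrt{1-x^2})/2\big)$. This function is increasing and convex on $[0,1]$ [22]. Define the convex function
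$$f(r)=g\Big(\max\Big\{0,\frac{r-\sqrt{1-r^2}}{\sqrt2}\Big\}\Big).$$
For $r\ge1/\sqrt2$, it equals the claimed value.

The state $\rho_r$ is an equal mixture of the two pure states with Bloch vectors
$$\big(r\pm\sqrt{1-r^2},\ r\mp\sqrt{1-r^2},\ 0\big)/\sqrt2 .$$
Each has outcome entropy $f(r)$ in the $X$ or the $Y$ basis. Thus $\mathcal E(\rho_r)\le f(r)$.

For the lower bound, let $\Psi$ be a pure $m$-qubit state, and let $L$ define a stabilizer basis. We choose $P_i\in\{X_i,Y_i\}$ successively, so that the group they generate meets $L$ trivially modulo phases. This is always possible. Failure at step $i$ would put both $X_iQ$ and $Y_iQ'$ in $L$, with $Q$ and $Q'$ products of earlier choices. Those two operators anticommute.

Some Clifford unitary now maps $L$ to the $Z$-type group and each $P_i$ to $\pm X_i$. The outcome entropy is at least $\sum_iH(z_i|z_{\ne i})$. Given the other outcomes, qubit $i$ is in a pure state, whose entropy is at least $g(|\langle X\rangle|)$. Convexity of $g$ gives the bound $\sum_ig(|\langle P_i\rangle_\Psi|)$.

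Put $r_i=\langle X_i+Y_i\rangle_\Psi/\sqrt2$. Since $\langle X_i\rangle^2+\langle Y_i\rangle^2\le1$, both expectations are at least $(r_i-\sqrt{1-r_i^2})/\sqrt2$. Hence $\mathcal E(\Psi)\ge\sum_if(r_i)$. Averaging over any decomposition of $\rho_r^{\otimes m}$ and using convexity of $f$ gives $\mathcal E(\rho_r^{\otimes m})\ge mf(r)$. ∎

## Appendix C: The $W$-cost

**Proof of Lemma 3.** (a) Every function on a finite field is a polynomial. So there is an arithmetic circuit over $\mathbb F_d$, made of constants, sums, and products, that computes $e_j$ from $x_j$ for all $j$.

Each input and each gate value is a function of $j$, and hence a linear function of $e_j$. Write all these values into fresh qudits by Clifford gates. Clear the original unary register by subtracting the circuit's outputs from it.

Now erase the gate values in reverse order. The qudit to be erased holds $g(y)$, where $y$ denotes the qudits that remain and $g$ has degree at most two. Measuring it in the Fourier basis gives a uniform outcome $z$ and multiplies the state by $\omega^{-zg(y)}$. A Clifford gate removes this phase. At the end only $|x_j\rangle$ remains.

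(b) Index the qudits of $W_{d^K}$ by $v\in\mathbb F_d^K$. Since $v$ is linear in $e_v$, we can measure $y-v$. The outcome $z$ is uniform and leaves $|y\rangle|e_{y-z}\rangle$. Permute the unary qudits to obtain $|y\rangle|e_y\rangle$, and clear the first register linearly. Discard the unary qudits outside the domain of $f$, and apply (a). ∎

Two consequences are used below. By (a), $W_{d^{K+K'}}$ can be split into $W_{d^K}\otimes W_{d^{K'}}$. By (b), one copy of $W_{d^3}$ implements a Toffoli gate.

**Proof of Theorem 4, converse.** Call a vector *$N$-sparse* if it equals $\sum_{j\le N}a_jP_j|s\rangle$, with Pauli operators $P_j$ and a single stabilizer state $s$. Such a vector has at most $N$ nonzero amplitudes in the stabilizer basis of $s$. Clifford unitaries and fresh ancillas preserve $N$-sparsity.

So does each branch of a Pauli measurement with eigenprojectors $\Pi_z$. Indeed, $\Pi_zP_j|s\rangle=P_j\Pi_{z_j}|s\rangle$ for some $z_j$. If $s$ is an eigenstate of the measured operator, each $\Pi_{z_j}|s\rangle$ is $|s\rangle$ or zero. Otherwise $s$ has a stabilizer $G$ with $G\Pi_zG^\dagger=\Pi_{z+1}$, and then $\Pi_z|s\rangle=G^z\Pi_0|s\rangle$. In both cases the result is $N$-sparse.

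Discarding a qudit can be replaced by measuring it and forgetting the outcome. After that measurement $s$ factorizes, so removing the qudit preserves sparsity. Every state obtained from $W_N$ by SO is therefore a mixture $\sum_ip_i\psi_i$ of $N$-sparse states.

Suppose this mixture approaches $\rho^{\otimes m}$. We argue as in Ref. [23]. By Uhlmann's theorem, $\rho^{\otimes m}$ has a purification at distance $o(1)$ from $\sum_i\sqrt{p_i}|\psi_i\rangle|i\rangle$, after padding the index set if necessary. On both vectors, measure $i$ and then measure in the basis in which $\psi_i$ is sparse. One conditional entropy is at least $\mathcal E(\rho^{\otimes m})$, and the other is at most $\log N$. By (F2),
$$m\,\mathcal E^\infty(\rho)\le\mathcal E(\rho^{\otimes m})\le\log N+o(m).\qquad∎$$

**Proof of Theorem 4, achievability.** Let $\Phi=\sum_xa_x|x\rangle$ be a product of $m$ pure states from a fixed finite family. Rotate each factor so that the computational basis is optimal for it. Let $H$ be the total outcome entropy in base $d$. We show that $\Phi$ can be prepared from $W_{d^K}$ with $K=H+o(m)$ and vanishing error.

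Set $w=m^{2/3}$. By Chebyshev's inequality, the strings with $\big|\log_d|a_x|^2+H\big|\le w$ carry weight $1-o(1)$. Group them into cells by rounding $\ln|a_x|$ and $\arg a_x$ to multiples of $m^{-1/12}$. There are $O(m^{5/6})$ cells, each of size at most $d^{H+w}$.

Cut each cell into pieces whose sizes are powers of $d$, following the base-$d$ expansion of its size. Drop the pieces smaller than $1/m$ of their cell, and those smaller than $d^{H-2w}$. The weight lost is $O(1/m)+O(m^{5/6}d^{-w})$. There remain $L=O(m^{5/6}\log m)$ pieces, and
$$\Big\||\Phi\rangle-\sum_{c=1}^L\alpha_c|U_c\rangle\Big\|=o(1)$$
for a unit vector $\alpha$. Here $U_c$ is the uniform superposition over piece $c$. That piece has size $d^{\ell_c}$, with $H-2w\le\ell_c\le\ell:=\lfloor H+w\rfloor$.

Prepare the compressed state
$$\sum_c\alpha_c\,|e_c\rangle\,|+\rangle^{\otimes\ell_c}|0\rangle^{\otimes(\ell-\ell_c)} .$$
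The first register takes $L-1$ two-qudit gates. Only $O(w)$ of the other qudits depend on $c$. Each of those takes one controlled Fourier gate, whose control bit is linear in $e_c$.

Approximate each of these gates within $1/m$ using (F1). This takes $o(m)$ Toffoli gates in total. Then use Lemma 3(b) on these $L+\ell$ qudits to map the branch labelled $c$ bijectively onto piece $c$. All the $W$ states consumed can be split from a single $W_{d^K}$ with $K=H+o(m)$.

For a general $\rho$ and $\eta>0$, choose a block length $l$ and a finite decomposition of $\rho^{\otimes l}$ with average measurement entropy below $l(\mathcal E^\infty(\rho)+\eta)$. Sample a pure state for each block independently, and prepare their product as above. The law of large numbers gives $C_W(\rho)\le\mathcal E^\infty(\rho)+\eta$. ∎

**Proof of Corollary 5.** If the rate $R>0$ is achievable from $\rho$ to $\phi$, then preparing $\rho^{\otimes n}$ and distilling it shows that $C_W(\phi)\le C_W(\rho)/R$. Apply Theorem 4. ∎

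## Appendix D: Proof of Theorem 6

Apply a Clifford unitary so that $|0\rangle$ is a nearest stabilizer state to $\psi$. Convexity gives
$$\mathcal E(\rho)\le h(\varepsilon)+\varepsilon k\log d+p\,\mathcal E(\sigma)=(1+o(1))\,\varepsilon\log(1/\varepsilon)$$
under either noise assumption. The upper bound follows from Corollary 5.

For achievability, call $1/(\varepsilon\log(1/\varepsilon))$ copies of $\rho$ one *unit*. An *error* on a register meant to hold a pure state $\chi$ is the second outcome of the measurement $\{\chi,\mathbb 1-\chi\}$. This measurement serves only in the analysis.

We say that $\chi$ has *price $\pi$ with noise $\eta$* if, for large $m$, stabilizer operations convert $\pi m$ units into $m$ registers that have more than $\eta m$ errors with probability $e^{-\Omega(m)}$. We say that $\chi$ has *clean price $\pi$* if instead the trace distance from $\chi^{\otimes m}$ tends to zero. In both definitions $m\to\infty$ at fixed $\rho$.

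Each lemma below holds once $\varepsilon$ is small enough in terms of its parameters. We also use the following observation.

**(O)** Suppose a protocol succeeds with certainty on each joint eigenspace of the error projectors that has at most $e$ errors. Its failure effect is positive semidefinite, so it annihilates the span of these spaces. On any input, the protocol therefore fails with at most the probability of more than $e$ errors.

### 1. Noisy outputs at the optimal price

**Lemma 9.** *For every pure state $\chi$ and every $\eta>0$, the state $\chi$ has price $\mathcal E^\infty(\chi)+\eta$ with noise $\eta$.*

**Proof.** Put $\Pi=\mathbb 1-|0\rangle\langle0|$, $b=\operatorname{Tr}\Pi\rho$, and $c=\|\Pi\rho|0\rangle\|$. The hypotheses give
$$c^2=(1+o(1))\varepsilon,\qquad c^2\le b\le\varepsilon^{1-o(1)} .$$
Fix a small $\gamma>0$. Let $n$ be the largest power of $d$ with $n\le\gamma c^2/b^2$. Let $d^r$ be the smallest power of $d$ with $d^r\ge b/(\gamma c^2)$. Put $N=n/d^r$. Then $\log N=(1+o(1))\log(1/\varepsilon)$, and
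$$nb\le\gamma,\qquad (nb)^2\le\gamma nc^2,\qquad nb\,d^{-r}\le\gamma nc^2.\tag{D1}$$

Process a block of $n$ copies, with basis labels $x^{(j)}\in\mathbb F_d^k$, as follows.

1. Measure $s=\sum_jx^{(j)}$, and reject if $s=0$.
2. Apply to every copy an invertible linear map taking $s$ to $(1,0,\dots,0)$. Keep only the first qudit of each copy.
3. Index the copies by pairs $(y,i)\in\mathbb F_d^r\times\{1,\dots,N\}$. Apply Lemma 3(a) to map $|e_{(y,i)}\rangle$ to $|y\rangle|e_i\rangle$.
4. Measure $y$ in the Fourier basis, and accept on the outcome $|+\rangle^{\otimes r}$.

Call a copy *excited* if it lies in the range of $\Pi$. The component with no excited copy is rejected. To describe the component with exactly one, define
$$|v\rangle=\Pi\rho|0\rangle/\sqrt{1-b},\qquad \tau=\Pi\rho\Pi-|v\rangle\langle v|\ge0 .$$
That component is
$$(1-b)^{n-1}\Big(|w\rangle\langle w|+\sum_j\tau^{(j)}\Big),\qquad |w\rangle=\sum_j|v\rangle^{(j)},$$
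where the superscript marks the excited copy and all other copies are in $|0\rangle$.

The term $|w\rangle\langle w|$ has weight $nc^2(1-b)^{n-2}\ge(1-\gamma)nc^2$. It is always accepted and yields exactly $W_N$. The terms $\tau^{(j)}$ have total weight at most $nb$ and are accepted with probability $d^{-r}$.

In a purification of $\rho^{\otimes n}$, the component with two or more excited copies has norm at most $nb$. The triangle inequality and (D1) now give
$$\Pr[\text{accept, no error on }W_N]\ge\big(\sqrt{1-\gamma}-\sqrt\gamma\big)^2nc^2,$$
$$\Pr[\text{accept, error on }W_N]\le4\gamma\,nc^2 .$$
Thus an accepted block has infidelity $O(\gamma)$ with $W_N$. On average it costs at most $(1+O(\sqrt\gamma)+o(1))\log N$ units.

As $\varepsilon\to0$ we have $N\to\infty$. Theorem 4 then converts each accepted block into $\lfloor\log N/(\mathcal E^\infty(\chi)+\gamma)\rfloor$ copies of $\chi$, with joint infidelity $O(\gamma)+o(1)$. Different blocks are independent and have fixed size. Hoeffding's inequality controls both the number of accepted blocks and the number that contain errors. Taking $\gamma$ small proves the lemma. ∎

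### 2. Clean $W$ states at a polylogarithmic price

The next construction adapts the algebraic geometry distillation schemes of Refs. [6–8] to a map of high degree.

**Lemma 10.** *For $B=d^t$, the state $W_B$ has clean price $O(t^3)$, with a constant depending only on $d$.*

**Proof.** Let $D=(d-1)t$. Let $q$ be the least even power of $d$ with $\sqrt q\ge4D+4$, so that $q=O(t^2)$. We store elements of $\mathbb F_q$ as vectors over $\mathbb F_d$.

By (F3), choose a function field of large genus $g$ with distinct rational places
$$P_\infty,\qquad Q_1,\dots,Q_g,\qquad P_1,\dots,P_\nu,\qquad \nu=(4D+1)g .$$
Let $V$ be the Riemann–Roch space $L(4gP_\infty)$. We need two properties.

- Evaluation of $V$ at any $2g$ of the places $Q_i,P_j$ is surjective, by the Riemann–Roch theorem.
- Products of at most $D$ elements of $V$ lie in $L(4DgP_\infty)$. A nonzero function in that space has at most $4Dg$ zeros. Its values at the $P_j$ therefore determine it, and they form a code $\mathcal C$ of distance at least $g$.

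Let $\mathcal V$ be the $\mathbb F_d$-linear space of tuples $f\in V^t$ with $f(Q_i)\in\mathbb F_d^t$ for all $i$. Define the *shares* $s_j(f)=f(P_j)\in\mathbb F_q^t$. Prepare the stabilizer state
$$\sum_{f\in\mathcal V}|s_1(f)\rangle\cdots|s_\nu(f)\rangle .$$
To each share apply Lemma 3(b), consuming one noisy $W_{q^t}$, for the map
$$J:\ s\mapsto(s^\alpha)_\alpha .$$
Here $\alpha$ runs over the nonzero multi-indices in $\{0,\dots,d-1\}^t$.

Suppose that the consumed states are exact outside a set $A$ with $|A|<g/2$, and arbitrary on $A$. On every measurement branch, the result is the ideal state acted on by some operator supported on the registers in $A$. The following steps then produce exactly $W_B^{\otimes g}$.

1. *Correct shifts.* For each $\alpha$, the ideal vector $(s_j^\alpha)_j$ lies in $\mathcal C$. Measure its syndrome and undo the unique shift of weight less than $g/2$. What remains of the fault is diagonal. It multiplies the term $f$ by some function $\lambda$ of the shares in $A$.

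2. *Write the outputs.* Each entry of the unary vector $e_{f(Q_i)}\in\mathbb F_d^B$ is a polynomial in $f(Q_i)$ of individual degrees at most $d-1$. Each monomial $f(Q_i)^\alpha$ is linear in the codeword $(s_j^\alpha)_j$. So these entries are affine functions of our registers. Write $e_{f(Q_1)},\dots,e_{f(Q_g)}$ into fresh qudits.

3. *Erase the monomials of degree at least two,* in order of decreasing degree. Each is a product of two monomials still present, so its coordinates are quadratic over $\mathbb F_d$. Erase them as in Lemma 3(a).

4. *Measure the shares in the Fourier basis,* with outcome $z$. Expand $\lambda=\sum_v\lambda_v\omega^{v\cdot s}$, with each $v$ supported on $A$. The remaining state is
$$\sum_v\lambda_v\sum_{f\in\mathcal V}\omega^{(v-z)\cdot s(f)}\,|e_{f(Q_1)}\rangle\cdots|e_{f(Q_g)}\rangle .$$

The inner sum vanishes unless $v-z$ annihilates
$$\mathcal S_0=\{s(f):f\in\mathcal V,\ f(Q_1)=\dots=f(Q_g)=0\}.$$
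By the first property above, $\mathcal S_0$ projects onto any $g$ shares. So at most one $v$ supported on fewer than $g/2$ shares survives, and it can be computed from $z$.

For this $v$, the exponent $(v-z)\cdot s(f)$ is linear in the values $f(Q_i)$. We remove the phase by $Z$ gates on the outputs. The values $f(Q_i)$ are jointly uniform, so the output is $W_B^{\otimes g}$.

By Lemma 9, $W_{q^t}$ has price at most $t\log q+1$ with noise $1/(3(4D+1))$. By (O), the protocol fails with probability $e^{-\Omega(g)}$. Its price per output is at most
$$(4D+1)(t\log q+1)=O(t^3).$$
To obtain $m$ outputs, choose $g=\Theta(\sqrt m)$ and run $\lceil m/g\rceil$ instances. The total error tends to zero. ∎

In particular, a Toffoli gate has clean price $O(1)$.

### 3. Removing the remaining errors

**Lemma 11.** *Let $\phi$ be a pure state on $u$ qudits, and let $B=d^t>8$. There is $\eta_B>0$ such that, for large $m$ divisible by $B$, the following holds. Any $m$ registers that have at most $\eta_Bm$ errors with probability tending to one can be converted to $\phi^{\otimes m}$, with vanishing error, using $O(t^3m/\sqrt B)$ units. The constant depends only on $d$ and $u$.*

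**Proof.** We first describe the procedure with ideal gates, and then count its cost.

*A query.* Consider a group of $B$ registers, an address $j\in\mathbb F_d^t$, and a work register of $u$ qudits. We can swap register $j$ with the work register, coherently in $j$, using $O(u)$ copies of $W_{dB}$.

To see this, take a work qudit with value $z$. Convert $(j,z)$ to unary by Lemma 3(b). Controlled on each unary qudit $(j,z)$, add $z$ to the chosen qudit of register $j$. These are Clifford gates. Convert back by Lemma 3(a). Conjugation by Fourier gates reverses the direction of the addition. A swap of two qudits consists of three such additions or subtractions and a sign change on the work qudit.

A *query* swaps register $j$ out, applies a fixed gate to the work register and a coin qudit, and swaps it back. The fixed gate gives phase $-1$ exactly when the coin is $|1\rangle$ and the work register is orthogonal to $\phi$.

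*A test.* Start with a uniform address. Choose the amplitude of the coin so that, if the group has exactly one error, the initial success probability is $\sin^2\big(\pi/(4j_0+2)\big)$ for an integer $j_0=O(\sqrt B)$. Run $j_0$ iterations of amplitude amplification and measure the address. Measure $\{\phi,\mathbb 1-\phi\}$ on the register found. If it is in error, replace it by a fresh copy of $\phi$.

On a joint eigenspace of the error projectors, the queries act only on the address and the coin. A test therefore never creates an error. By (F4), it repairs the error with certainty whenever its group contains exactly one.

*The schedule.* Take a graph from (F5). Its left vertices are the registers, and its right vertices are the groups. Set $\eta_B=\min\{\alpha,1/B\}$. In the first round, test every group. In each later round, test every group containing a register that was repaired in the preceding round.

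We claim that a group containing exactly one error at the start of a round is tested in that round. This is clear for the first round. Later, either the group has just had a repair and is scheduled, or it had the same single error at the start of the preceding round. The second case is impossible by induction, since that error would have been repaired.

Let $S$ be the set of errors at the start of a round, with $|S|\le\alpha m$. It has $8|S|$ incident edges and at least $6|S|$ neighbors. So at least $4|S|$ groups contain exactly one error. At least $|S|/2$ errors lie in such groups, and all of them are repaired in this round. After $\lfloor\log m\rfloor+1$ rounds no error remains.

Each repair schedules at most eight tests. The total number of tests is at most
$$8m/B+8\eta_Bm\le16m/B .$$
Abort if this budget is exceeded. By (O), the ideal procedure fails with vanishing probability.

*The cost.* One test uses $O(\sqrt B)$ copies of $W_{dB}$. It also uses $O(t\sqrt B)$ gates on a bounded number of qudits, including the reflections about the initial state.

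Split each round into $O(B)$ classes of disjoint groups, and run the tests in each class in lockstep. The gates then fall into $O(\log m)$ batches of identical gates, with a constant depending on $B$. Implement each batch by Lemma 8 with error $1/m$. This takes $O(1)$ Toffoli gates per gate, plus $\operatorname{polylog}(m)$ in total.

Lemma 10 supplies all the Toffoli gates and the copies of $W_{dB}$ with vanishing total error. Each test thus costs $O(t^3\sqrt B)$ units, and the overall cost is $O(t^3m/\sqrt B)$. ∎

### 4. Completion of the proof

Fix $\eta>0$. Choose $B$ so large that the cost in Lemma 11 is at most $\eta m$. Then take $\varepsilon$ small enough for Lemma 11, and for Lemma 9 with parameter $\min\{\eta,\eta_B\}$.

Together the two lemmas show that $\phi$ has clean price $\mathcal E^\infty(\phi)+2\eta$. That is,
$$\mathcal M_\phi(\rho)\ge\frac{\varepsilon\log(1/\varepsilon)}{\mathcal E^\infty(\phi)+2\eta}$$
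for all sufficiently small $\varepsilon$. Since $\eta$ is arbitrary, this matches the upper bound. ∎

## Appendix E: Proof of Theorem 7

The upper bound is Corollary 5. Theorem 6 gives the lower bound when $\varepsilon$ is small, because $\mathcal E(\psi)\le(1+o(1))\varepsilon\log(1/\varepsilon)$. For the remaining states we use a reduction to the weak case. It extends to qudits the known fact that all pure non-stabilizer qubit states are distillable [24].

**Lemma 12.** *Let $\psi$ be a pure non-stabilizer state, and let $\varepsilon_0>0$. A postselected stabilizer circuit maps finitely many copies of $\psi$, with positive probability, to a pure single-qudit state with stabilizer infidelity in $(0,\varepsilon_0)$.*

**Proof.** Identify vectors with their amplitude functions. Let $\mathcal K$ be the closure of the set of scalar multiples of vectors obtainable from copies of $\psi$ by postselected stabilizer circuits. It is closed under tensor products, invertible affine substitutions, restriction to affine subspaces, and partial Fourier transforms. In particular, it is closed under pointwise products and under summing over a variable.

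Scale the amplitude function $f$ of $\psi$ so that $\max|f|=1$, and let $A=\{x:|f(x)|=1\}$. By simultaneous Dirichlet approximation, there is a sequence $r\to\infty$ along which $f^r\to1_A$. Hence $1_A\in\mathcal K$.

We find $g\in\mathcal K$ whose modulus is maximal exactly on an affine subspace and which is nonzero somewhere outside that subspace. There are three cases.

- If $A$ is not affine, take $g(y)=\sum_x1_A(x)1_A(x-y)$. Its maximizers form the group of periods of $A$. Its support $A-A$ is strictly larger.
- If $A$ is affine and $f$ is nonzero somewhere outside $A$, take $g=f$.
- Otherwise $f$ is supported on $A$, and $f^{r-1}\to\bar f$. Take $g(a,b)=\sum_x\bar f(x+a)f(x)\omega^{b\cdot x}$. Its modulus is proportional to that of the Pauli expectation values of $\psi$, so its maximizers form a subspace. It is nonzero elsewhere because $\psi$ is not a stabilizer state.

Restrict $g$ to a line through one maximizer and one non-maximizing point where $g\ne0$. The line contains no other maximizer. High pointwise powers of this restriction have arbitrarily small, nonzero stabilizer infidelity. The desired condition is open, so an actual circuit meets it. ∎

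The output of the circuit in Lemma 12 and its success probability are continuous near $\psi$. Theorem 6 with $k=1$ therefore bounds $\mathcal M_\phi$ below by a positive constant on a neighborhood of each non-stabilizer state. The pure states with $\varepsilon$ bounded away from zero form a compact set, and $\mathcal E\le k\log d$. This proves the first assertion of Theorem 7.

Dephasing $\psi$ in its optimal basis gives a mixture of stabilizer states at relative entropy $\mathcal E(\psi)$ from $\psi$. Hence $\theta(\psi)\le\mathcal E(\psi)$. Together with (1) and the lower bound just proved, this shows that the thauma bound is tight up to a constant factor.

It remains to prove that, for $k$ qutrits,
$$\theta(\psi)=(1+o(1))\,\varepsilon\log(1/\varepsilon).\tag{E1}$$
The upper bound follows from $\theta\le\mathcal E$. For the lower bound, let $|0\rangle$ be a nearest stabilizer state, and write $\Pi=\mathbb 1-|0\rangle\langle0|$ and $\delta=\varepsilon\log(1/\varepsilon)$. Let $\sigma$ attain $\theta(\psi)$.

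Concavity of the logarithm gives $\langle\psi|\sigma|\psi\rangle\ge2^{-\theta(\psi)}=1-O(\delta)$. Since $\operatorname{Tr}\sigma\le1$, it follows that $\langle0|\sigma|0\rangle\ge1-O(\delta)$ and $\operatorname{Tr}\Pi\sigma=O(\delta)$.

The Wigner function of $\sigma$ sums to $\langle0|\sigma|0\rangle$ over the phase-space points with position zero. Its $\ell_1$ mass on all other points is therefore $O(\delta)$. The phase-point operators with position zero fix $|0\rangle$, and all phase-point operators have norm one. Thus $\|\Pi\sigma|0\rangle\|=O(\delta)$, and so
$$\sigma\le(1+\varepsilon)\,|0\rangle\langle0|+O(\delta^2/\varepsilon)\,\Pi .$$
Operator monotonicity of the logarithm yields
$$\theta(\psi)=-\langle\psi|\log\sigma|\psi\rangle\ge\varepsilon\log(\varepsilon/\delta^2)-O(\varepsilon)=(1-o(1))\,\varepsilon\log(1/\varepsilon).$$
This proves (E1). Dividing the bound (1) by the rate in Theorem 6, and using Proposition 1, gives the limiting ratio $\mathcal E(\phi)/\theta_{\min}(\phi)$. ∎
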